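# The Minimax Regret of Case-Based Deployment-Time Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can improve during deployment by storing solved queries and retrieving them later. For their algorithm CASCADE, Guo, Du, Chen, Chang and Wang give the regret bound $\tilde O(T^{1-1/d}+B\sqrt T/\kappa_\sigma)$ on i.i.d. queries of intrinsic dimension $d>1$. Here $B$ is a kernel norm and $\kappa_\sigma$ is the smallest slope of the reward link. We determine the minimax regret of this problem up to logarithmic factors, for adversarial queries and every $d>0$. For a fixed number of recalled candidates, a polynomial-time retriever has regret $O(T^{1-1/d}+B^2)$ when $d>1$, $O(\log T+B^2)$ when $d=1$, and $O(1+B^2)$ when $d<1$. For $d\ge1$ we also find the exact leading constant. If the recall stage cannot be trusted, the optimal exponent becomes $d/(d+1)$. A selective retention rule attains this exponent while storing sublinearly many cases.

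## 1 Introduction

Guo et al. [1] model a deployed language model as an online learner whose only adjustable parts are a bank of solved cases and a retriever. Their main theorem splits the regret into two parts. The *coverage gap* is paid when the bank has no suitable case. The *retrieval regret* is paid when a suitable case exists but is not chosen.

That theorem leaves three questions open. First, it has no matching lower bound. Second, its retrieval term grows as coverage improves, because nearly perfect cases make $\kappa_\sigma$ small. Third, its decomposition compares with the best case in the whole bank, whereas its bandit bound compares with the best of $K$ recalled candidates. It therefore presumes that recall loses nothing.

Here we answer all three. Let $p$ be the least success probability of the model, and suppose that $Nr^{-d}$ cells cover the queries at accuracy $r$. Put

$$\Phi(s)=\int_0^1\min\{s,Nr^{-d}\}\,dr .$$

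Once $B$ exceeds a polylogarithmic threshold, the minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\ \frac Np+\Phi(T)+\min\big\{KB^2,\ (NB^2)^{\frac1{d+1}}T^{\frac d{d+1}}\big\}\Big\}\Big).\tag{1}$$

Without any assumption on recall, the same formula holds with $K=\infty$.

## 2 Case-Based Deployment-Time Learning

At each step the agent receives a query, chooses a stored case as a prompt, and learns whether the model's answer was correct. Only correct answers can be stored. Similar queries help one another, but the agent is not told which queries are similar.

The agent thus creates its own actions, and a retrieval error also delays coverage. We bound the coverage gap in terms of the number of failures, bound the failures in terms of the coverage gap, and solve the two inequalities together.

## 3 Results

### 3.1 Results with Reliable Recall

**Rates.** The table fixes $N,p,K$. Its two middle columns omit logarithms.

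| Dimension | Bound of [1] | Bound of [1] at the largest possible $\kappa_\sigma$ | Theorem 2 |
|---|---|---|---|
| $d<1$ | $B\sqrt T/\kappa_\sigma$ | $BT^{3/2}$ | $O(1+B^2)$ |
| $d=1$ | $B\sqrt T/\kappa_\sigma$ | $BT^{3/2}$ | $O(\log T+B^2)$ |
| $d>1$ | $T^{1-1/d}+B\sqrt T/\kappa_\sigma$ | $T^{1-1/d}+BT^{1/2+1/d}$ | $O(T^{1-1/d}+B^2)$ |

For the third column, note that the slope of the sigmoid at a case is at most that case's failure probability. Hence $\kappa_\sigma$ is at most the average coverage gap. For polylogarithmic $B\ge1$, our improvement is therefore polynomial in $T$ whenever $d<4$.

**Weak models.** For $d>1$, the coverage bound of [1] has order $(N\log T/p)^{1/d}T^{1-1/d}$. We replace it by $N^{1/d}T^{1-1/d}+N/p$, so a weak model pays only a start-up cost. The exact leading term is $\frac d{d-1}N^{1/d}T^{1-1/d}$ for $d>1$ and $N\log T$ for $d=1$, provided $B^2$ is of smaller order.

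### 3.2 Results without Reliable Recall

**Searching the whole bank.** Treating every case as an arm can give $K\approx T$ and a vacuous bound. Theorem 4 instead stores a case only when most plausible reward models regard the query as poorly covered. For fixed $N,p$ and polylogarithmic $B$, it achieves regret $\tilde O(T^{d/(d+1)})$ with $\tilde O(T^{d/(d+1)})$ stored cases. The regret exponent is optimal, and no polynomially smaller bank can achieve it.

## 4 Discussion

Formula (1) has one term for obtaining the first successes, one for covering the query space, and one for learning which cases help. It also measures the value of recall: a shortlist improves the worst-case rate only while $K$ is below roughly $N^{1/(d+1)}(T/B^2)^{d/(d+1)}$.

Several limitations remain. First, our guarantees concern the retrievers below, not the confidence-bound rule of [1]. Second, only Algorithm 1 runs in polynomial time, and it pays $K^2B^2$ in place of $KB^2$. Algorithm 3 also needs to know $N,d,B$. Finally, the retrieval lower bound uses a feature dimension that may grow with $T$, and its dependence on $B$ uses a stream that is not identically distributed.

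## 5 Methods

### 5.1 Problem Formulation

Let $\mathcal M_t$ be the bank at step $t\le T$, initially empty, and let $\bot$ denote prompting without a case. The environment chooses a query $q_t\in\mathcal Q$, possibly using the entire past. It then reveals:

- a nonempty pool $\mathcal C_t\subseteq\mathcal M_t\cup\{\bot\}$ of size at most $K$;
- for each $c\in\mathcal M_t\cup\{\bot\}$, a base score $b_{t,c}\in\mathbb R$ and a feature $x_{t,c}$ in the unit ball of a Hilbert space.

The agent draws $c_t\in\mathcal M_t\cup\{\bot\}$ and observes a failure indicator $y_t\in\{0,1\}$ with mean $\ell_t(c_t)$. Here $\ell_t(c)=\ell(q_t,c)$ is one minus the expected utility of [1]. If $y_t=0$, the agent may store the solved query as a case.

Write $\mathbb E_t$ for expectation given everything that precedes the draw of $c_t$. Define

$$R_T=\sum_t\mathbb E_ty_t,\qquad F_T=\sum_ty_t,\qquad \Delta_t=\min_{c\in\mathcal C_t}\ell_t(c),\qquad R_T^\Delta=\sum_t\Delta_t .$$

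Then $\mathbb ER_T$ is the regret of [1] against an oracle that always answers correctly.

**Assumption 1.** There are $N\ge1$ and $d>0$ such that, for each $r\in(0,1]$, $\mathcal Q$ has a partition $\Pi_r$ into at most $Nr^{-d}$ cells with the following property: $\ell(q,c)\le r$ whenever $q$ and the query of $c$ share a cell.

The agent does not know these partitions. Assumptions 1 and 3 of [1] imply this condition with $d=d_0$ and $N=\max\{1,(4L_{\mathcal Q})^d/C_0\}$. To see this, take the Voronoi cells of a maximal set with pairwise distances exceeding $r/(2L_{\mathcal Q})$. They have diameter at most $r/L_{\mathcal Q}$, and the balls of radius $r/(4L_{\mathcal Q})$ around their centres are disjoint.

**Assumption 2.** There is $p>0$ with $\ell(q,c)\le1-p$ for all $q$ and $c$, including $c=\bot$.

This is Assumption 2 of [1].

**Assumption 3.** For every $r$, if $\mathcal M_t$ holds a case from the $\Pi_r$-cell of $q_t$, then $\Delta_t\le r$.

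This holds when the pool contains a best stored case, as is implicit in [1]. Theorem 4 does not use it.

**The norm.** Let $\sigma(v)=1/(1+e^{-v})$, and define the logit $h_t(c)$ by $\ell_t(c)=\sigma(-h_t(c))$. Let $B_T$ be the least norm of a vector $g$ satisfying

$$h_t(c)=b_{t,c}+\langle g,x_{t,c}\rangle\qquad(t\le T,\ c\in\mathcal C_t),\tag{2}$$

with $B_T=\infty$ if there is none. Define $\bar B_T\ge B_T$ in the same way using all $c\in\mathcal M_t\cup\{\bot\}$. These are random quantities, and $g$ may be chosen in hindsight.

If the Gram matrix $\mathbf H$ is invertible, then $B_T=\|\mathbf h-\mathbf b\|_{\mathbf H^{-1}}$. Take neural tangent features, and take a network's running predictions as base scores. Then $B_T$ is the quantity bounded by $B$ in [1], evaluated on our agent's run, up to normalisation of the kernel.

Throughout, $\delta\in(0,1)$ and $\iota=\log(1/\delta)$. The notation $O_d$ hides constants depending only on $d$.

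### 5.2 Retrieval and Retention Algorithms

**Algorithm 1 (gradient retriever).** Fix $\beta\in(0,1/2]$. Set $\eta=\beta^3/(9K)$ and $g_1=0$. At step $t$:

1. Compute $\hat\ell_t(c)=\sigma(-b_{t,c}-\langle g_t,x_{t,c}\rangle)$ on $\mathcal C_t$. Let $\hat c_t$ be a minimiser and $u_t$ the minimum.
2. Choose each $c\ne\hat c_t$ in the pool with probability $P_t(c)=\beta u_t/(K\hat\ell_t(c))$, and choose $\hat c_t$ otherwise.
3. Set $g_{t+1}=g_t-\eta(y_t-\hat\ell_t(c_t))x_{t,c_t}$. Store every success.

Step $t$ uses $O(Kt)$ kernel evaluations.

**Experts.** An *expert* $f$ is a finite list of triples $(s,a,\zeta)$ with $0\le a<s\le T$ and $\zeta=\pm1$. The index $a$ names the case stored at step $a$, and $a=0$ names $\bot$. The expert's score is

$$f_t(c)=b_{t,c}+\sum_{(s,a,\zeta)\in f:\ s\le t}\zeta\,\langle x_{s,a},x_{t,c}\rangle ,$$

where triples naming unavailable cases are ignored. These scores are known before $c_t$ is drawn.

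A list of length $j$ has prior weight $\pi(f)=2^{-j-1}(T(T+1))^{-j}$, and these weights sum to one. The next two algorithms start from $w_1=\pi$. The *share* of a set of experts is its fraction of the current total weight.

**Algorithm 2 (voting retriever).** At step $t$:

1. Each expert votes for a case $a_t(f)\in\arg\max_{c\in\mathcal C_t}f_t(c)$. Let $v_t(c)$ be the share voting for $c$.
2. Draw $c_t$ from $v_t$ conditioned on $\{c:v_t(c)\ge1/(2K)\}$.
3. On failure, multiply the weights of the voters for $c_t$ by $1-1/(4Kv_t(c_t))$. Store every success.

**Algorithm 3 (selective retention).** Given $T,N,d,B,\delta$, put

$$\Lambda=(B^2+1)\log(4T^2)+\iota,\qquad \varepsilon=(N\Lambda/T)^{\frac1{d+1}},\qquad n=N\varepsilon^{-d},$$

$$\alpha=\tfrac12\min\{1,\Lambda/n\},\qquad \bar M=22\max\{n,\Lambda\}.$$

Note that $n\Lambda=\varepsilon T$. If $\varepsilon>1/64$, always play $\bot$ and store nothing. Otherwise, say that $f$ *endorses* $c\in\mathcal M_t$ if $\sigma(-f_t(c))\le e\varepsilon$. Let $v_t(c)$ be the share endorsing $c$. Call $f$ *sparse* if it endorses at most $|\mathcal M_t|/(16n)$ cases.

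1. **Reuse step.** If some case has $v_t(c)\ge1/(32n)$, play such a case. Multiply its endorsers' weights by $1-s_t(y_t-64\varepsilon)$, where $s_t=1/(64nv_t(c_t))\le1/2$. Store nothing.
2. **Search step.** Otherwise, choose $c_t$ as follows.
   - If $\Lambda\le n$, use a separate copy of Algorithm 2, run only on search steps, with pool $\mathcal M_t\cup\{\bot\}$ and $K=\lfloor\bar M\rfloor+1$.
   - If $\Lambda>n$, choose uniformly from $\mathcal M_t$, or play $\bot$ if the bank is empty.

   On success, multiply the weights of the sparse experts by $1-\alpha$ and store the case.
3. If the bank ever exceeds $\bar M$ cases, stop all updates and play $\bot$ thereafter.

### 5.3 No-Regret Learning

We state the coverage bound first, then the guarantees of the three algorithms, and finally the minimax theorem. The proofs are in Supplementary Notes B–E.

The function $\Phi$ is nondecreasing and satisfies $\Phi(s)\le s$. For $T\ge N$, integration gives

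$$\Phi(T)=\frac{dN^{1/d}T^{1-1/d}-N}{d-1}\quad(d\ne1),\qquad \Phi(T)=N\log\frac{eT}N\quad(d=1).$$

In particular, $\Phi(T)\le N/(1-d)$ when $d<1$.

**Theorem 1 (Coverage gap).** Suppose Assumptions 1–3 hold and every success is stored. For each $r\in(0,1]$, with probability at least $1-\delta$,

$$R_T^\Delta\le\Phi(T-F_T)+rF_T+\frac{2(Nr^{-d}+\iota)}p .$$

**Theorem 2 (Polynomial time).** Under Assumptions 1–3, with probability at least $1-4\delta$, Algorithm 1 satisfies

$$R_T\le(1+21\beta)\Phi(T)+O_d\Big(\frac{N\beta^{-d}+\iota}p+\frac{K^2B_T^2}{\beta^5}+\frac{K\iota}{\beta^2}\Big).$$

**Theorem 3 (Linear dependence on $K$).** Under Assumptions 1–3, with probability at least $1-3\delta$, Algorithm 2 satisfies

$$R_T=O_d\Big(\Phi(T)+\frac{N+\iota}p+K\Lambda_T\Big),\qquad \Lambda_T=(B_T^2+1)\log(4T^2)+\iota .$$

**Theorem 4 (No recall assumption).** Algorithm 3 stores at most $\bar M+1$ cases. Under Assumptions 1 and 2, with probability at least $1-4\delta$, either $\bar B_T>B$ or

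$$R_T=O_d\Big(\frac{N+\iota}p+(N\Lambda)^{\frac1{d+1}}T^{\frac d{d+1}}\log\frac{eT}\delta\Big).$$

Let $\mathfrak R_T$ be the minimax value of $\mathbb ER_T$ over environments that satisfy Assumptions 1–3 and have $\mathbb P(\bar B_T\le B)\ge1-1/T$ against every agent. Agents may know $T,N,d,p,K,B$ and may choose cases outside the pool.

**Theorem 5 (Minimax regret).** Let $T\ge2$, $d>0$, $N\ge1$, $0<p\le1/2$ and $2\le K\le\infty$.

(a) There is a constant $C_d$ such that, if $B^2\ge C_d\log^3T$, then $\mathfrak R_T$ is given by (1). The hidden factors are powers of $\log T$ and constants depending on $d$. If Assumption 3 is dropped, (1) holds with $K=\infty$.

(b) Fix $d,N,p$ and $K<\infty$, and let $T\to\infty$. If $d\ge1$ and $B^2=o(\Phi(T))$, then $\mathfrak R_T=(1+o(1))\Phi(T)$. If $d<1$, then $\mathfrak R_T=O(1+B^2)$.

# Supplementary Notes

## A Comparison with Existing Works

**Learning with a growing memory.** The model and the notion of coverage gap are due to Guo et al. [1]. Xu et al. [2] obtain regret $O(T^{d/(d+2)}+\sqrt{T\log T})$ in fixed dimension for a related problem. Their contexts are i.i.d., their loss is an unknown quadratic distance, and a new action can always be bought. In our setting a new action appears only after a success.

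Bounding cumulative nearest-neighbour distances on arbitrary sequences by covering numbers goes back to Kulkarni and Posner [3]. Theorem 1 applies that idea to the successful steps and charges the other steps to the failure count.

**First-order contextual bandits.** Bae and Lee [4] remove worst-case curvature from the leading term for neural logistic bandits. They retain it in an additive term, and their bound involves an effective dimension. Small-loss bounds for contextual bandits are due to Allen-Zhu et al. [5] and Foster and Krishnamurthy [6]. In fixed finite feature dimension, FastCB [6] would already remove the $\sqrt T$ term of [1]. Its stated dimension-free logistic bound still contains $K\sqrt T$.

Algorithm 1 adapts FastCB, using a constant step size and a self-bounding argument in the spirit of [7]. Algorithm 2 is EXP4 [8] with the freezing of unlikely actions [9, 10]. The experts come from the construction of Ben-David et al. [11], applied to the perceptron. We claim no novelty for these ingredients.

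**Large action sets.** Smoothed-regret methods [12, 13] avoid dependence on the number of actions when a reference measure gives the good actions enough mass. An adversarially grown bank supplies no such measure, and Algorithm 3 has to control the bank's composition itself. It draws on condensed nearest neighbours [14], weighted majority [15] and testing by betting [16]. Our retrieval lower bound uses many independent hidden choices, as in [17], while keeping the cases consistent with a single similarity structure. To our knowledge, Theorems 4 and 5 have no earlier counterpart for this model.

## B Coverage Gap Analysis

We use one standard concentration inequality throughout.

**Lemma 1.** Let $X_t\in[0,1]$ be determined by the end of step $t$, and let $\mu_t=\mathbb E_tX_t$. Each of the following holds with probability at least $1-\delta$:

$$\sum_t\mu_t\le2\sum_tX_t+2\iota,\qquad\qquad \sum_tX_t\le2\sum_t\mu_t+\iota .$$

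*Proof.* Convexity gives $\mathbb E_te^{-X_t}\le e^{-\mu_t/2}$ and $\mathbb E_te^{X_t}\le e^{2\mu_t}$. Apply Markov's inequality to the two resulting supermartingales. ∎

*Proof of Theorem 1.* Fix $u\in(0,1]$. If $\Delta_t>u$, then by Assumption 3 the bank has no case from the $\Pi_u$-cell of $q_t$. A success at step $t$ puts one there. So at most $Nu^{-d}$ successful steps have $\Delta_t>u$, and

$$\sum_{t:y_t=0}\Delta_t=\int_0^1\#\{t:y_t=0,\ \Delta_t>u\}\,du\le\Phi(T-F_T).$$

Let $U=\#\{t:\Delta_t>r\}$. The failed steps contribute at most $rF_T+U$. The variables $X_t=(1-y_t)\mathbf 1\{\Delta_t>r\}$ sum to at most $Nr^{-d}$. By Assumption 2, their conditional means sum to at least $pU$. Lemma 1 gives $pU\le2Nr^{-d}+2\iota$. ∎

## C Retrieval Regret Analysis

### C.1 The Gradient Retriever

*Proof of Theorem 2.* Define

$$H_t=\sum_cP_t(c)\Big(\sqrt{\ell_t(c)}-\sqrt{\hat\ell_t(c)}\Big)^2,\qquad A_t=\frac{KH_t}{\beta^2},\qquad A=\sum_tA_t .$$

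We first bound the loss in one step. For all $a,a'\ge0$,

$$a\le(1+\beta)a'+\frac2\beta\big(\sqrt a-\sqrt{a'}\big)^2.\tag{3}$$

Let $c^\star$ attain $\Delta_t$. Apply (3) with $a=\hat\ell_t(c^\star)$ and $a'=\Delta_t$, and multiply by

$$u_t/\hat\ell_t(c^\star)\le\min\{1,\,KP_t(c^\star)/\beta\}.$$

This last bound also holds when $c^\star=\hat c_t$, since $P_t(\hat c_t)\ge1-\beta$. We obtain $u_t\le(1+\beta)\Delta_t+2A_t$.

The sampling rule gives $\mathbb E_t\hat\ell_t(c_t)\le(1+\beta)u_t$. Applying (3) again, now with $a=\ell_t(c_t)$ and $a'=\hat\ell_t(c_t)$, we get

$$\mathbb E_t\hat\ell_t(c_t)\le(1+\beta)^2\Delta_t+3A_t,\qquad \mathbb E_ty_t\le(1+5\beta)\Delta_t+6A_t.\tag{4}$$

Put $V=\sum_t(y_t+\hat\ell_t(c_t))$. By (4) and Lemma 1, with probability at least $1-\delta$,

$$V\le12R_T^\Delta+18A+2\iota.\tag{5}$$

Next we bound the estimation error. The loss $\lambda_t(v)=-y_t\log\sigma(-v)-(1-y_t)\log\sigma(v)$ is convex, with derivative $y_t-\sigma(-v)$. Let

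$$Y_t=\lambda_t\big(b_{t,c_t}+\langle g_t,x_{t,c_t}\rangle\big)-\lambda_t\big(h_t(c_t)\big).$$

For any $g$ satisfying (2), convexity and the update rule give

$$Y_t\le\frac{\|g_t-g\|^2-\|g_{t+1}-g\|^2}{2\eta}+\frac\eta2\big(y_t-\hat\ell_t(c_t)\big)^2 .$$

Hence $\sum_tY_t\le B_T^2/(2\eta)+\eta V/2$ on every trajectory. The definition of $Y_t$ does not involve $g$, and

$$\mathbb E_te^{-Y_t/2}=\sum_cP_t(c)\Big(\sqrt{\ell_t(c)\hat\ell_t(c)}+\sqrt{(1-\ell_t(c))(1-\hat\ell_t(c))}\Big)\le e^{-H_t/2}.$$

By Markov's inequality, $\sum_tH_t\le\sum_tY_t+2\iota$ with probability at least $1-\delta$. With our choice of $\eta$, this gives

$$A\le\frac{9K^2B_T^2}{2\beta^5}+\frac{\beta V}{18}+\frac{2K\iota}{\beta^2}.$$

Insert (5) and absorb the term $\beta A\le A/2$. Then $A\le\frac43\beta R_T^\Delta+9K^2B_T^2/\beta^5+5K\iota/\beta^2$, and (4) yields

$$R_T\le(1+13\beta)R_T^\Delta+54K^2B_T^2/\beta^5+30K\iota/\beta^2 .$$

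Finally, apply Theorem 1 with $r=\beta/30$, together with $F_T\le2R_T+\iota$ from Lemma 1. The resulting coefficient of $R_T$ on the right is $2r(1+13\beta)\le\beta/2$. Since $(1+13\beta)/(1-\beta/2)\le1+21\beta$, the theorem follows. We used four events, each failing with probability at most $\delta$. ∎

### C.2 The Voting Retriever

**Lemma 2.** On every trajectory with $B_T<\infty$, there is an expert $f^\star$ such that

$$\log\frac1{\pi(f^\star)}\le(B_T^2+1)\log(4T^2),\qquad |f_t^\star(c)-h_t(c)|\le1\quad(t\le T,\ c\in\mathcal C_t).$$

The same holds with $\bar B_T$ and all $c\in\mathcal M_t\cup\{\bot\}$.

*Proof.* Take $g$ of least norm in (2). Start with the empty list and $g'=0$, and process the steps in order. At step $t$, while some relevant $c$ has $|\langle g-g',x_{t,c}\rangle|>1$, let $\zeta$ be the sign of that inner product. Add $\zeta x_{t,c}$ to $g'$ and append the corresponding triple to the list.

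Each addition lowers $\|g-g'\|^2$ by more than $2-1=1$, so the list has length at most $B_T^2$. When step $t$ has been processed, $f_t^\star(c)=b_{t,c}+\langle g',x_{t,c}\rangle$ is within 1 of $h_t(c)$. ∎

Since $\log\sigma$ is 1-Lipschitz, logits that differ by at most $a$ give failure probabilities within a factor $e^a$.

*Proof of Theorem 3.* Let

$$X_t(f)=\frac{y_t\mathbf 1\{c_t=a_t(f)\}}{2Kv_t(c_t)}\in[0,1].$$

The weight of $f$ is multiplied by $1-X_t(f)/2\ge e^{-X_t(f)}$. The total weight is multiplied by $1-y_t/(4K)$. Therefore, for every $f$,

$$\frac{F_T}{4K}\le\log\frac1{\pi(f)}+\sum_tX_t(f).$$

The excluded cases have total share at most $1/2$, so $c$ is drawn with probability at most $2v_t(c)$. Thus $\mathbb E_tX_t(f)\le\ell_t(a_t(f))/K$.

Apply Lemma 1 to each $f$ with failure probability $\delta\pi(f)$, and take a union bound. We may then substitute the expert $f^\star$ of Lemma 2. Its vote has logit within 2 of the best in the pool, so $\ell_t(a_t(f^\star))\le e^2\Delta_t$. This gives

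$$F_T\le60R_T^\Delta+8K\Lambda_T .$$

Theorem 1 with $r=1/120$ now shows that, with probability at least $1-2\delta$,

$$F_T\le120\,\Phi(T-F_T)+\frac{240(120^dN+\iota)}p+16K\Lambda_T.\tag{6}$$

Conclude with $R_T\le2F_T+2\iota$ from Lemma 1. ∎

## D Selective Retention Analysis

If $\varepsilon>1/64$, then $n\Lambda>T/64$ and Theorem 4 is trivial. So assume $\varepsilon\le1/64$. Let $M$ be the final size of the bank, and let $F^{\rm re}$ count the failures on reuse steps. A single potential controls both.

**Lemma 3.** With probability at least $1-\delta$, either $\bar B_T>B$, or $F^{\rm re}\le256n\Lambda$ and $M\le\bar M$.

*Proof.* We first bound the final total weight $W$ from above. A reuse step multiplies the total weight by $1-(y_t-64\varepsilon)/(64n)$.

At a search step, the weighted mean number of endorsed cases is at most $|\mathcal M_t|/(32n)$. By Markov's inequality, the sparse experts have share at least $1/2$. (If the bank is empty, all experts are sparse.) So each stored case multiplies the total weight by at most $1-\alpha/2$. Since $\varepsilon T=n\Lambda$,

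$$\log W\le\Lambda-\frac{F^{\rm re}}{64n}-\frac{\alpha M}2.\tag{7}$$

Next we bound the weight that an accurate expert can lose on reuse steps. Let $y$ be Bernoulli with mean $\ell\le8\varepsilon$, and let $0<s\le1/2$. Using $1/(1-s)\le1+2s$ and $1/(1+z)\le1-z/2$ for $z\in[0,1]$, we have

$$\mathbb E\frac1{1-s(y-64\varepsilon)}\le\ell(1+2s)+(1-\ell)(1-32s\varepsilon)\le1+16s\varepsilon-16s\varepsilon=1 .$$

For each $f$, let $Z(f)$ be the product of $1-s_t(y_t-64\varepsilon)$ over the reuse steps at which $f$ endorses $c_t$ and $\ell_t(c_t)\le8\varepsilon$. Both conditions are determined before $y_t$ is drawn, so $\mathbb E[1/Z(f)]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z(f)\ge\delta\pi(f)$ for all $f$.

Suppose that this event holds and that $\bar B_T\le B$. Take $f^\star$ from the second part of Lemma 2. It endorses every stored case with $\ell_t(c)\le\varepsilon$, and it endorses only cases with $\ell_t(c)\le e^2\varepsilon\le8\varepsilon$. So $Z(f^\star)$ accounts for all of its reuse updates.

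It remains to count its retention penalties. When $f^\star$ is sparse, the $\Pi_\varepsilon$-cell of $q_t$ holds at most $M/(16n)$ stored cases, because $f^\star$ endorses all of them. Each penalty adds a case to that cell. There are thus at most $1+M/(16n)$ penalties per cell, and at most $n+M/16$ in total. Since $1-\alpha\ge e^{-2\alpha}$,

$$\log W\ge\log\big(\delta\pi(f^\star)^2\big)-2\alpha\Big(n+\frac M{16}\Big)\ge-3\Lambda-\frac{\alpha M}8 .$$

Comparing with (7) gives

$$\frac{F^{\rm re}}{64n}+\frac{3\alpha M}8\le4\Lambda .$$

Both claims follow, because $\Lambda/\alpha=2\max\{n,\Lambda\}$. ∎

This argument includes runs in which the stopping rule fires. It therefore shows that the rule does not fire on the good event when $\bar B_T\le B$.

*Proof of Theorem 4.* Work on the event of Lemma 3, with $\bar B_T\le B$. We must bound the number $F^{\rm se}$ of failures on search steps. Whether a step is a search step is known before $c_t$ is drawn, so Lemma 1 applies to sums restricted to these steps.

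*Case $\Lambda\le n$.* On search steps the pool contains the whole bank and every success is stored. The proofs of Theorem 1 and (6) therefore apply with all sums restricted to these steps, using the same $f^\star$. There are $M$ successes among them, and $\Phi(M)\le M\le22n$. With probability at least $1-2\delta$,

$$F^{\rm se}=O_d\big((N+\iota)/p+n\Lambda\big).$$

*Case $\Lambda>n$.* Let $\nu_t$ be the number of stored cases in the $\Pi_{1/2}$-cell of $q_t$. There are at most $2^dN$ such cells. Hence at most $2^dN$ search steps with $\nu_t=0$ succeed. By Lemma 1 and Assumption 2, there are at most $2(2^dN+\iota)/p$ search steps with $\nu_t=0$.

On search steps with $\nu_t\ge1$, put $X_t=(1-y_t)/\nu_t$. The uniform choice lands in the cell of $q_t$ with probability at least $\nu_t/\bar M$, and it then succeeds with probability at least $1/2$. So $\mathbb E_tX_t\ge1/(2\bar M)$.

Within each cell, the nonzero values of $X_t$ are $1,\frac12,\frac13,\dots$. Hence $\sum_tX_t\le2^dN\log(eT)$. By Lemma 1, the number of these steps is at most

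$$4\bar M\big(2^dN\log(eT)+\iota\big)=O_d\big(n\Lambda\log(eT/\delta)\big),$$

where we used $\bar M=22\Lambda$ and $1\le N\le n$. This case also uses two events.

In either case, add the bound on $F^{\rm re}$ and use $R_T\le2F_T+2\iota$. The total failure probability is at most $4\delta$, and $n\Lambda=(N\Lambda)^{1/(d+1)}T^{d/(d+1)}$. ∎

## E Lower Bound Analysis

### E.1 Preliminary

Assume $p\le1/2$. In every construction the correct answer is one fixed string, so stored answers reveal nothing.

Give $\mathcal Z=\{0,1\}^{\mathbb N}$ the fair-coin measure. If $z,z'$ have a longest common prefix of length $j$, put

$$\rho(z,z')=\min\{1,(N2^{-j-1})^{1/d}\},$$

with $\rho(z,z)=0$. This is an ultrametric. For $0<r<1$, the relation $\rho\le r$ has $n_r=2^{j_r}$ equally likely classes, where $j_r$ is the least $j\ge0$ with $2^{j+1}\ge Nr^{-d}$. Thus

$$Nr^{-d}/2\le n_r\le Nr^{-d}.\tag{8}$$

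Any loss bounded by $\rho$ satisfies Assumption 1.

### E.2 The Cost of Coverage

**Lemma 4.** For every $B\ge0$,

$$\mathfrak R_T\ge\tfrac1{16}\max\big\{\Phi(T),\min\{T,N/p\}\big\},\qquad \mathfrak R_T\ge\sum_{t=1}^T\min\Big\{1-p,\Big(\frac N{t+1}\Big)^{1/d}\Big\}.$$

*Proof.* In both instances below, the pool is a best stored case, or $\bot$ if the bank is empty. The base scores are the true logits, which are almost surely finite. So $\bar B_T=0$.

For the first bound, draw queries i.i.d. from $\mathcal Z$. Set $\ell=\min\{1-p,\rho\}$ for stored cases and $\ell=1-p$ for $\bot$. For $r<1/2$, the event $\ell_t(c_t)\le r$ requires an earlier query within distance $r$ of $q_t$. By (8), this has probability at most $2(t-1)r^d/N$. Therefore

$$\mathbb ER_T\ge\frac12\int_0^{1/2}\min\{T,Nr^{-d}/4\}\,dr\ge\frac{\Phi(T)}{16}.$$

The classes of the relation $\rho<1$ each have mass at most $2/N$. Call a class *open* once one of its queries has been solved. A query in an unopened class succeeds with probability exactly $p$, so at most $p(t-1)$ classes are open at step $t$ in expectation. For $t-1\le N/(4p)$, the query therefore lies in an unopened class with probability at least $1/2$. This gives $\mathbb ER_T\ge\frac14\min\{T,N/(4p)\}$.

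For the second bound, take $\mathcal Q=\{1,2,\dots\}$ and $q_t=t$. Let $\ell(q,c)=0$ if $c$ has query $q$, and let $\ell(q,c)=\min\{1-p,(N/(q+1))^{1/d}\}$ otherwise. With $a=\lfloor Nr^{-d}\rfloor$, the cells $\{1\},\dots,\{a-1\},\{a,a+1,\dots\}$ verify Assumption 1. No query repeats, so every agent pays the stated sum. ∎

**Remark.** The first instance satisfies Assumptions 1–3 of [1]. If an agent holds at most $M$ cases, then $\mathbb P(\ell_t(c_t)\le r)\le2Mr^d/N$ for $r<1/2$. Its regret is therefore $\Omega_d(T\min\{1,(N/M)^{1/d}\})$. This proves the claim about bank size in Section 3.2.

### E.3 The Cost of Retrieval

**Lemma 5.** Let $D=\lceil3\log_2T\rceil+1$ and $\gamma=1+d^{-1}\log(2T^3)$. Suppose $m=\min\{T,\lfloor B^2/(D\gamma^2)\rfloor\}\ge1$. Then $\mathfrak R_T=\Omega_d(Q/D)$, where

$$Q=\min\big\{T,\ Km,\ (Nm)^{\frac1{d+1}}T^{\frac d{d+1}}\big\}.$$

*Proof.* **Construction.** Fix $\varepsilon\in(0,1/2]$, an integer $k$ with $2\le k\le\min\{K,n_\varepsilon\}$, and a positive integer $T_0\le T/m$. Use $m$ phases of length $T_0$. Leftover steps continue the last phase and are not counted.

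The environment has a secret $J\in[k]^m$. A query in phase $i$ lists $J_1,\dots,J_{i-1}$ and $k$ fresh independent points $z^1,\dots,z^k\in\mathcal Z$. Its *position* is $z^{J_i}$. Distances between queries are the $\rho$-distances between their positions.

Put $\tau=\varepsilon(2T^3)^{-1/d}$. Set $\ell=\min\{\tau,\rho\}$ when $\rho\le\varepsilon$. Set $\ell=\varepsilon$ otherwise, and also for $\bot$. Assumptions 1 and 2 hold.

For a step $t$ in phase $i$ and an earlier query or case $c$, let $\xi_j(t,c)=1$ if the two would be within distance $\varepsilon$ were $J_i=j$. Let $\xi_j(t,c)=0$ otherwise, and let $\xi_j(t,\bot)=0$. With orthonormal vectors $e_{i,j}$, define

$$b_{t,c}=\log\frac{1-\varepsilon}\varepsilon,\qquad x_{t,c}=\frac{\sum_j\xi_j(t,c)\,e_{i,j}}{\sqrt{\max\{D,\sum_j\xi_j(t,c)\}}}.$$

For each $j$, the pool contains the earliest stored case among those that would be nearest were $J_i=j$. It is $\{\bot\}$ if the bank is empty. Assumption 3 holds. Neither the features nor the pools of phase $i$ use $J_i$.

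**The norm constraint.** For each pair of steps, $\sum_j\xi_j$ is binomial with parameters $k$ and $1/n_\varepsilon$. It exceeds $D$ with probability at most $1/D!\le T^{-3}$. By (8), the two positions are within distance $\tau$ with probability at most $T^{-3}$.

With probability at least $1-1/T$, neither event occurs for any pair. In that case (2) holds on the whole bank with

$$g=\sqrt D\,\log\frac{\varepsilon(1-\tau)}{\tau(1-\varepsilon)}\ \sum_{i=1}^me_{i,J_i},\qquad \|g\|^2\le mD\gamma^2\le B^2 .$$

So every $J$ gives an admissible environment. Now draw $J$ uniformly.

**Regret in one phase.** Suppose $k\ge4D$ and $\varepsilon T_0\le k/(4D)$. Generate outcomes as $y_s=\mathbf 1\{U_s\le\ell_s(c_s)\}$, with independent uniform $U_s\in[0,1]$.

Fix a phase $i$ and a step $t$ in it. Define a *null run* with the same earlier phases, queries and random coins, but with $y_s=\mathbf 1\{U_s\le\varepsilon\}$ during phase $i$. This run is independent of $J_i$.

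Call $j$ *tested* if, in the null run, $\xi_j(s,c_s)=1$ either for $s=t$ or for an earlier step $s$ of the phase with $U_s\le\varepsilon$. Suppose $J_i$ is not tested. Then the two runs agree up to the choice of $c_t$, by induction on the steps. Indeed, when $U_s>\varepsilon$ both runs succeed. When $U_s\le\varepsilon$, the chosen case has true loss $\varepsilon$, so both fail. In particular, $\ell_t(c_t)=\varepsilon$.

Outside an event of probability at most $1/(2T)\le1/4$, which does not depend on $J_i$, each step tests at most $D$ indices. In expectation, at most $1+\varepsilon T_0$ steps test any index. Hence

$$\mathbb P\big(\ell_t(c_t)=\varepsilon\big)\ge1-\frac14-\frac{D(1+\varepsilon T_0)}k\ge\frac14 .$$

Summing over steps and phases gives $\mathbb ER_T\ge mT_0\varepsilon/4$.

**Choice of parameters.** Put

$$\varepsilon_0=\min\{1/2,4^{-1/d}\},\qquad \varepsilon=\min\{\varepsilon_0,(Nm/T)^{\frac1{d+1}}\},\qquad k=\min\{K,n_\varepsilon\}.$$

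By (8), $n_\varepsilon\ge2$ and $mn_\varepsilon\ge\varepsilon T/2$. It follows that $\varepsilon T\ge\varepsilon_0Q$ and $km\ge\varepsilon_0Q/2$.

If $k\ge4D$, take $T_0=\lfloor\min\{T/m,\,k/(4D\varepsilon)\}\rfloor\ge1$. Then

$$\mathbb ER_T\ge\tfrac18\min\{\varepsilon T,\ km/(4D)\}=\Omega_d(Q/D).$$

If $k<4D$, then $m\ge\varepsilon_0Q/(8D)$. In this case use the construction with $(\varepsilon,k,T_0)=(\varepsilon_0,2,1)$ instead. At each of the first $m$ steps, all stored cases come from earlier phases, so their positions do not depend on $J_i$.

With probability at least $1/2$, the points $z^1,z^2$ lie in different classes of $\rho\le\varepsilon_0$. No stored case is then close to both. Since $c_t$ is chosen independently of $J_i$, its loss is then $\varepsilon_0$ with conditional probability at least $1/2$. Thus $\mathbb ER_T\ge m\varepsilon_0/4=\Omega_d(Q/D)$.

In either case, some fixed $J$ has regret at least the average. ∎

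**Remark.** The bound also holds for the neural tangent kernel. Pad the features to unit length, and consider any normalised kernel $\sum_ja_j\langle x,x'\rangle^j$ with all $a_j\ge0$ and $a_1>0$. In that kernel, $\langle g,\cdot\rangle$ has norm at most $\|g\|/\sqrt{a_1}$. The normalised ReLU tangent kernel has this form.

### E.4 Proof of the Main Result

*Proof of Theorem 5.* For the upper bound in (a), take $\delta=1/T$ and use the best of Theorem 3, Theorem 4 and the trivial bound $T$. The exceptional events add $O(1)$ to the expectation.

For the lower bound, choose $C_d$ so that $B^2\ge D\gamma^2$. In Lemma 5, either $m=T$, in which case $Q=T$, or $m=\Omega_d(B^2/\log^3T)$. Lemmas 4 and 5 then give every term of (1), within a factor $O_d(\log^4T)$.

If Assumption 3 is dropped, Theorem 4 still applies. So do the lower-bound instances for $K=\infty$, with their pools replaced by $\{\bot\}$.

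For (b), note that Algorithm 1 does not depend on $\delta$. Integrating the tail bound of Theorem 2 gives, for each fixed $\beta$,

$$\mathfrak R_T\le(1+21\beta)\Phi(T)+O(1+B^2),$$

where the constant depends on $\beta,d,N,p,K$. For $d<1$, $\Phi$ is bounded and the claim follows. For $d\ge1$, let $T\to\infty$ and then $\beta\to0$ to obtain $\limsup\mathfrak R_T/\Phi(T)\le1$. The sum in Lemma 4 is $(1+o(1))\Phi(T)$, which gives the reverse inequality. ∎
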